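# ESTIMATION OF THE SCALING EXPONENTS OF A CONTINUOUS-TIME RANDOM WALK LIMIT FROM DISCRETE NOISY DATA

Claude

*Autonomous unpublished manuscript*

The standard model of anomalous diffusion by trapping is a symmetric $\beta$-stable Lévy process, Brownian when $\beta=2$, run on the inverse of an independent $\alpha$-stable subordinator. It is self-similar with index $H=\alpha/\beta$, and its time averages are not ergodic. We observe one path at $n$ equidistant times of $[0,1]$, in additive i.i.d. noise.

For sub-Gaussian noise of unknown law, we estimate $H$ and $\alpha$ at the rate $n^{-\alpha/(4H+2)}$, uniformly on compact parameter sets. When the noise has finite Fisher information, no faster rate is possible. For Gaussian noise of known variance, we prove local asymptotic mixed normality with a Mittag-Leffler mixing variable, and we construct an efficient estimator.

## 1. Introduction

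1.1. *Motivation.* Gloter and Hoffmann [9] showed that measurement noise slows the optimal rate for the Hurst parameter of a fractional Brownian motion from $n^{-1/2}$ to $n^{-1/(4H+2)}$. They pointed to other scaling processes as the extension of most interest.

In physics and cell biology, the main alternative to fractional Brownian motion is the continuous-time random walk with heavy-tailed waiting times [20, 25]. Its scaling limit [19] also arises from walks in random media [2]. Recovering its exponents from one noisy trajectory is a common experimental task, for which methods are compared by simulation [21]. The path is constant at almost every time, its increments are not stationary, and the usual quadratic statistics return the wrong exponent. We determine how accurately the exponents can be recovered.

1.2. *Statistical model.* Let $S$ and $Z$ be independent Lévy processes with

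$$\mathbb E e^{-xS_u}=e^{-ux^\alpha},\qquad \mathbb E e^{ixZ_u}=e^{-u|x|^\beta},\qquad 0<\alpha<1,\quad 0<\beta\le2 .$$

We call $u$ the operational time. The signal is

$$X_t=\sigma Z_{L_t},\qquad L_t=\inf\{u:S_u>t\}.$$

It is self-similar with index $H=\alpha/\beta$, and $L_1$ has the Mittag-Leffler law. A jump of $S$ at $u$ produces a *trap* $[S_{u-},S_u)$, on which $X$ stays at the *level* $\sigma Z_u$. The data are

$$Y_i=X_{i/n}+\xi_i,\qquad i=0,\dots,n, \tag{1}$$

where the $\xi_i$ are i.i.d. and independent of $(S,Z)$. The law of the data is $\mathbb P^n_\theta$, with $\theta=(H,\alpha,\sigma)$.

1.3. *Results.* For sub-Gaussian noise with finite Fisher information, Theorems 1 and 2 identify

$$v_n(\theta)=n^{-\alpha/(4H+2)}$$

as the optimal rate for $H$ and $\alpha$. The exponent has a simple reading. The noise hides time scales below $1/T$, where $T=n^{1/(2H+1)}$, and the path moves in only about $T^\alpha L_1$ of the $T$ intervals of that length. For Gaussian noise of known variance, Theorems 3 and 4 give the limit experiment and an efficient estimator.

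## 2. Main results

2.1. *Methodology.* We work on regions

$$\mathcal D=\{\theta:(\alpha,\beta,\sigma)\in[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]\times[\sigma_-,\sigma_+]\},$$

where the box lies in $(0,1)\times(0,2]\times(0,\infty)$. The range of $H$ is denoted by $[H_-,H_+]$. A point of $\mathcal D$ is *inner* if $\alpha$ and $\sigma$ are interior to their intervals and either $\beta_-<\beta<\beta_+$ or $\beta_-=\beta_+$. In the second case $\beta$ is known. This includes the Brownian model $\beta=2$.

Our terminology follows [9]. The rate $v_n$ is *achievable* for $H$ if some estimator satisfies

$$\lim_{K\to\infty}\limsup_n\sup_{\theta\in\mathcal D}\mathbb P^n_\theta[|\widehat H-H|>Kv_n(\theta)]=0 .$$

It is a *lower rate* if, for every $K>0$,

$$\liminf_n\inf_{\widehat H}\sup_{\theta\in\mathcal D}\mathbb P^n_\theta[|\widehat H-H|>Kv_n(\theta)]>0 .$$

Around an inner point $\theta$, with $v_n=v_n(\theta)$ and $T=n^{1/(2H+1)}$, we use the local parameters

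$$\theta_n(z)=\big(H+v_nz_1,\ \alpha+v_nz_2,\ \sigma\exp\{v_n(z_3+z_1\log T)\}\big). \tag{2}$$

When $\beta$ is known, we set $z_2=\beta z_1$ and read $z$ as $(z_1,z_3)$.

2.2. *The estimation strategy.* Suppose that a spare copy $(\xi_i')$ of the noise is available. The sequences

$$Y_i+2^{-h}\xi_i'\qquad\text{and}\qquad 2^{-h}Y_{2i}+\xi_i' \tag{3}$$

have the same noise law for every $h$, and the same signal law when $h=H$. In each sequence we count the windows where the path moves and measure the average size of the movement. Matching the sizes estimates $H$. The ratio of the counts then estimates $2^\alpha$. The spare noise is taken from a long trap.

At the critical scale, a fixed threshold gives far more false detections than true ones, while a growing threshold costs a logarithm. We therefore count a window only if the range of the data keeps growing after it. This rule misses a fixed fraction of the true movements, but at $h=H$ the fraction is the same in both sequences.

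2.3. *Statement of the results.*

**Assumption A.** For a known $\tau>0$, we have $\mathbb E e^{x\xi_0}\le e^{\tau^2x^2/2}$ for all $x$.

**Theorem 1.** *Under Assumption A, the rate $v_n$ is achievable for $H$ and $\alpha$ over every region $\mathcal D$. It is achieved by the estimator of Section 3, which depends on the noise law only through $\tau$.*

**Assumption B.** The noise has a density with finite Fisher information for location.

**Theorem 2.** *Under Assumption B, let $\mathcal D$ have an inner point. Then $v_n$ is a lower rate for $H$ and for $\alpha$, and $v_n\log n$ is a lower rate for $\sigma$, even if the noise law is known.*

The next two results describe the Gaussian case more precisely.

**Theorem 3.** *Let the noise be $\mathcal N(0,\tau^2)$ with $\tau>0$ known, and let $\theta$ be an inner point. There are statistics $\Delta_n$ and deterministic symmetric matrices $I_n$, with eigenvalues bounded away from $0$ and $\infty$, such that under $\theta$, for every bounded sequence $z_n$,*

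$$\log\frac{d\mathbb P^n_{\theta_n(z_n)}}{d\mathbb P^n_\theta}=z_n^\top\Delta_n-\tfrac12L_1\,z_n^\top I_nz_n+o_P(1). \tag{4}$$

*Moreover, $(L_1,(L_1I_n)^{-1/2}\Delta_n)$ converges in law to $(L_1,G)$, where $G$ is standard Gaussian and independent of $L_1$.*

**Theorem 4.** *For the noise of Theorem 3, there is an estimator $\widehat\theta_n$ such that, at every inner point $\theta$, the vector $\widehat z_n$ defined by $\widehat\theta_n=\theta_n(\widehat z_n)$ satisfies*

$$\widehat z_n=(L_1I_n)^{-1}\Delta_n+o_P(1).$$

After normalization by $I_n^{-1/2}$, the model is thus locally asymptotically mixed normal with information $L_1\,\mathrm{Id}$. The expansion in Theorem 4 is the usual criterion of efficiency in such a model [13, 18].

2.4. *Discussion.*

2.4.1. *About the rate.* Formally setting $\alpha=1$ gives the rate of [9]. For $\beta=2$ we have $H=\alpha/2<1/2$ and $v_n=n^{-H/(2H+1)}$. As $H$ decreases from $1/2$, estimation becomes easier for fractional Brownian motion and harder for trapping.

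2.4.2. *About quadratic methods.* For $\beta=2$, the process $X$ is a continuous martingale with quadratic variation $2\sigma^2L_t$. Sums of squared increments therefore scale as for Brownian motion, whatever the value of $H$. Physicists know this effect as weak ergodicity breaking [11].

2.4.3. *Earlier work.* For Gaussian signals in noise, the result of [9] has been extended to all $H$ and sharpened to efficiency [22, 23]. See [10] for diffusions and [7] for rough volatility. Non-diagonal normalizations such as (2) appear in [5, 6, 9]. The paper [6] treats stable Lévy processes without noise or traps, and [8] treats subordinated Brownian motion in noise.

Noisy continuous-time random walks are studied in [14], and the estimation of anomalous exponents from noisy tracks in [16, 21]. We know of no previous optimal rate or limit experiment for (1).

Mixed normality is classical for directly observed null recurrent Markov models [12]. Here the process is hidden, and the theory of hidden Markov models [4] relies on ergodicity.

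2.4.4. *About the proofs.* The lower bound of [9] moves the fine structure of the signal by a pathwise coupling. In our model a change of $\alpha$ displaces a rough path in time, and we proceed differently. We change the parameter one dyadic level at a time and show that the noise suppresses the information of the fine levels.

For Theorem 3 we write the likelihood ratio as a conditional expectation, as in [17]. We then show that long traps split the conditional law of the signal into almost independent pieces.

2.4.5. *Limitations.* We neither compute $I_n$ nor prove that it converges. The estimator of Theorem 4 requires finitely many evaluations of the exact likelihood. The tuning constants below are chosen for the proofs and have not been calibrated for practice.

2.5. *Organization of the paper.* Section 3 constructs the estimator, and Section 4 studies the counts on which it is based. Theorem 1 is proved in Section 5, Theorem 2 in Section 6, and Theorems 3 and 4 in Section 7. The positive constants $c,C$ may change from line to line. Standard facts on Lévy processes are taken from [3].

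## 3. Construction of an estimator

Quantities that are undefined for some data may be given arbitrary values there.

3.1. *Two counts.* Put $\gamma=\alpha_-/28$, and let $R_n$ be the least power of two exceeding $(\log n)^{1/\gamma}$. Let $\lambda\in(0,1)$ be a small constant, chosen in Section 5.2. Set

$$\chi(x)=\min\{1,(x-1)_+\},\qquad g(x)=\frac{|x|}{1+|x|}.$$

For a sequence $y=(y_0,\dots,y_K)$ and an integer $R\ge1$, define

$$\rho_k^R=\min_{1\le R'\le R}(R')^{-\gamma}\max_{1\le j\le R'}|y_{k+j}-y_k|,\qquad w_k^R=\chi(\rho_k^R/\lambda),$$

$$A(y)=\sum_{k=0}^{K-R_n}w_k^{R_n},\qquad B(y)=\sum_{k=0}^{K-R_n}w_k^{R_n}\,g(y_{k+1}-y_k).$$

Adding a constant to $y$ changes neither count.

3.2. *Preliminary estimation.* Average the data over consecutive blocks of $p_0=\lfloor n^{1-1/(8+8H_+)}\rfloor$ observations. Keep the absolute differences of successive averages that exceed $n^{-1/4}$. If $K_0$ is their number and $M_0$ their median, set

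$$\widetilde H=\frac{\log M_0}{\log(p_0/n)},\qquad\widetilde\alpha=\frac{\log K_0}{\log(n/p_0)},$$

truncated to the parameter ranges. Let $p$ be the largest power of two with $\lambda^2\sqrt p\,(p/n)^{\widetilde H}\le\tau$. Let $\mathcal G$ be the set of multiples of $2^{-q}$ in $[H_-,H_+]$, together with $H_-$, where $q=\lceil\widetilde\alpha\log_2n/(4\widetilde H+2)\rceil$.

3.3. *The estimator with spare noise.* For $h\in\mathcal G$, take the first $\lfloor n/p\rfloor$, respectively $\lfloor n/(2p)\rfloor$, block averages of length $p$ of the two sequences (3). Multiply them by $\lambda^2\sqrt p/(2\tau)$. Denote the resulting counts by $A_1(h),B_1(h)$ and $A_2(h),B_2(h)$. Define

$$\widehat H\in\arg\min_{h\in\mathcal G}\left|\frac{B_1(h)}{A_1(h)}-\frac{B_2(h)}{A_2(h)}\right|,\qquad\widehat\alpha=\log_2\frac{A_1(\widehat H)}{A_2(\widehat H)}. \tag{5}$$

Nothing here requires the sampling frequency $n$ to be an integer.

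3.4. *Extraction of the spare noise.* Divide $[0,1]$ into $\lfloor\sqrt n\rfloor$ equal bins. In each bin, average the observations with $i\equiv1\pmod4$. A *run* is a union of consecutive bins whose averages differ pairwise by at most $2n^{-1/5}$. Let $\mathcal T$ be the middle third of a longest run, and let $M_*$ be the least even integer exceeding $8/|\mathcal T|$.

The final estimator applies Sections 3.1–3.3 to the subsample $(Y_{M_*i})$, with $n/M_*$ in place of $n$. For $(\xi_i')$ it uses the observations with $i\equiv3\pmod4$ and $i/n\in\mathcal T$.

## 4. The behavior of the counts

We take the block length as the unit of time. Put $X^0=Z\circ L$ and

$$x_k=\frac1p\sum_{i=0}^{p-1}X^0_{k+i/p},\qquad y_k=bx_k+e_k,\qquad b\in[1/C_0,C_0]. \tag{6}$$

The $e_k$ are i.i.d., independent of $(S,Z)$, and satisfy $\mathbb P[|e_k|\ge x]\le2\exp(-x^2/(2\lambda^4))$. All bounds in this section are uniform in $\theta\in\mathcal D$, $p$, $b$ and the law of $e_0$.

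The Lévy density of $S$ is $\nu(w)=\alpha w^{-1-\alpha}/\Gamma(1-\alpha)$, with tail $\bar\nu(r)=r^{-\alpha}/\Gamma(1-\alpha)$. Let $r_k=S_{L_k}-k$ be the remaining duration of the trap at time $k$. Given the past of $(S,Z)$ at the stopping time $L_k$, the process $X^0_{k+\cdot}-X^0_k$ has the law of $X^0_{(\cdot-r)_+}$ at $r=r_k$. We write $\mathbb P_r,\mathbb E_r$ for the model with this delayed signal, and define

$$\mu_A(b)=\int_0^{R_n}\bar\nu(r)\,\mathbb E_r[w_0^{R_n}]\,dr,\qquad\mu_B(b)=\int_0^{R_n}\bar\nu(r)\,\mathbb E_r[w_0^{R_n}g(y_1-y_0)]\,dr .$$

**Proposition 1.** *Fix $\lambda$ and $C_0$. Let $A,B$ be computed from $y_0,\dots,y_{\lfloor t\rfloor-1}$, where $t\le n$. For every $U\ge1$,*

$$\mathbb E\big[(|A-\mu_AL_t|^2+|B-\mu_BL_t|^2)1_{\{L_t\le U\}}\big]\le C(U+R_n^2).$$

**Proposition 2.** *Fix $C_0$. If $\lambda$ is small enough and $p$ is large enough, then $c\le\mu_A\le C$ and $\mu_A$ is $C$-Lipschitz on $[1/C_0,C_0]$. The ratio $\psi=\mu_B/\mu_A$ is Lipschitz, with $c\le\psi'\le C$ almost everywhere.*

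4.1. *Elementary estimates.* The variables $L_1$, $1/L_1$ and $\sup_{t\le2}|X_t^0|$ are tight uniformly over $\mathcal D$.

**Lemma 1.** (i) *The number $\mathcal N$ of intervals of length $a$ needed to cover $S([0,u])$ satisfies $\mathbb P[\mathcal N>k]\le\exp(ua^{-\alpha}-ck)$.*

(ii) *For $x\ge1$, with probability at least $c$, the operational interval $(0,x^\beta)$ carries two traps of length at least $2$ on which the values of $X^0$ differ by more than $x$.*

(iii) *Let $0<\eta<1$, $r\in[\eta,2-\eta]$ and $p\ge4/\eta$. For all integers $R\ge1$ and all $x>0$,*

$$\mathbb P_r[|x_R-x_0|\le x]\le C_\eta(xR^{-H})^c .$$

*Proof.* (i) The successive times needed by $S$ to advance by more than $a$ are i.i.d. copies of $a^\alpha L_1$. Hence $\mathbb P[\mathcal N>k]\le e^{ua^{-\alpha}}(\mathbb Ee^{-L_1})^k$.

(ii) With probability at least $c$, the first and last thirds of the interval both carry a trap of length at least $2$. Given $S$, the difference of two such levels exceeds $x$ with probability at least $\mathbb P[|Z_1|>3^{1/\beta}]$.

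(iii) We have $x_R-x_0=\int K(u)\,dZ_u$, where for almost every $u$

$$K(u)=p^{-1}\#\{0\le i<p:\ i/p<r+S_u\le R+i/p\}.$$

If $S_u\le R\eta/2$, then $r+S_u\in[\eta,R+1-\eta/2]$, so $K(u)\ge\eta/4$. Given $S$, the integral is symmetric stable. Thus $|x_R-x_0|$ stochastically dominates $(\eta/4)(R\eta/2)^H|X_1^0|$. Finally, $\mathbb P[L_1\le u]\le Cu$ and $Z_1$ has a bounded density, so

$$\mathbb P[|X_1^0|\le x]\le\mathbb P[L_1\le x^{\beta/2}]+\mathbb P[|Z_1|\le x^{1/2}]\le Cx^c .\qquad\square$$

4.2. *Regeneration.* We say that $(D_k)$ has *range $R$* if $D_k$ is a fixed function of $r_k$ and $(x_{k+j}-x_k,e_{k+j})_{0\le j\le2R}$, with $|D_k|\le1_{\{r_k\le2R\}}$. Put

$$F(u)=\sum_{k:L_k<u}D_k,\qquad\mu=\int_0^\infty\bar\nu(r)\,\mathbb E_r[D_0]\,dr .$$

We use a splitting in the manner of [1]. Independently mark each trap of length $w\in[10R,20R)$ with probability $\nu(20R)/\nu(w)$. The marked traps occur at the operational times $u_1<u_2<\cdots$ of a Poisson process of rate $\kappa\asymp R^{-\alpha}$, and their lengths are uniform on $[10R,20R)$. With $u_0=0$, set

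$$V_j=\sum_{k:\,u_j\le L_k<u_{j+1}}D_k,\qquad V_j^*=\sum_{k:\,u_j\le L_k<u_{j+1}}|D_k| .$$

Every contributing index is within $2R$ of $S([u_j,u_{j+1}))$. Lemma 1(i) and the exponential law of $u_{j+1}-u_j$ give

$$\mathbb E(V_j^*)^4\le CR^C. \tag{7}$$

**Lemma 2.** *We have $\mathbb E\sup_{u\le U}|F(u)-\mu u|^2\le C(1+UR^{-\alpha})\sup_j\mathbb E(V_j^*)^2$.*

*Proof.* The fractional parts of the $S_{u_j}$, $j\ge1$, are i.i.d. uniform. They are independent of $(u_j)$, of $Z$ and of the unmarked part of $S$.

The pair $(V_j,V_j^*)$ is a function of the $j$th fractional part, of the increments of $Z$ and of the unmarked part of $S$ on $[u_j,u_{j+1}]$, and of some noise variables. Since marked traps have length at least $10R$, different $j$ use disjoint noise variables. Hence the triples $(V_j,V_j^*,u_{j+1}-u_j)$ are independent, and identically distributed for $j\ge1$.

Let $\varphi(r)=\mathbb E_r[D_0]$. After $u_1$, the fractional part of $S$ is uniform. By the Markov property at $L_k$ and the compensation formula, the mean increase of $F$ per unit of operational time after $u_1$ is

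$$\int_0^\infty\nu(w)\int_0^w\varphi(r)\,dr\,dw=\mu .$$

The renewal–reward theorem therefore gives $\mathbb EV_1=\mu/\kappa$. In particular $|\mu|\le\kappa\mathbb EV_1^*$.

The variables $(V_j-\mu(u_{j+1}-u_j))1_{\{u_j\le U\}}$, $j\ge1$, are martingale differences of total variance at most $C\kappa U\,\mathbb E(V_1^*)^2$. Apply Doob's inequality to their sums. The squared contributions of the initial cycle and of the incomplete last cycle are each bounded by

$$\sum_{j\ge0}\big(V_j^*+|\mu|(u_{j+1}-u_j)\big)^21_{\{u_j\le U\}},$$

whose mean has the required order. $\square$

4.3. *Proof of Proposition 1.* Let $g_k=1$ for $A$ and $g_k=g(y_{k+1}-y_k)$ for $B$. Put $f_k^R=w_k^Rg_k1_{\{r_k\le R\}}$, so that

$$f_k^{R_n}=f_k^1+\sum_{R=1,2,4,\dots,R_n/2}(f_k^{2R}-f_k^R). \tag{8}$$

The sequence $D_k=f_k^{2R}-f_k^R$ has range $R$. We claim that it satisfies

$$\mathbb E(V_j^*)^2\le CR^{14\gamma}\le CR^{\alpha/2}. \tag{9}$$

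By (7), we may take $R$ large and discard events whose probability decays faster than every power of $R$. The process restarts at $u_j$. By Lemma 1(i) and the tail bound on the noise, we may assume the following.

(a) We have $u_{j+1}-u_j\le R^{\alpha+\gamma}$. The indices of the cycle with $r_k\le2R$ lie in at most $CR^{2\gamma}$ intervals of length $R$. All noise variables entering the corresponding $D_k$ are bounded by $\log R$.

(b) For every subinterval of $[u_j,u_j+2R^{\alpha+\gamma}]$ of length $R^{3\gamma}$, its image under $S$ is covered by $R^{4\gamma}$ unit intervals.

We may also assume:

(c) The interior of every such subinterval carries two traps of length at least $2$ on which $X^0$ differs by more than $10C_0R^\gamma$.

Indeed, it suffices to check (c) on a fixed grid of intervals of length $R^{3\gamma}/3$. As $\beta\le2$, each of these contains $cR^\gamma$ independent trials of Lemma 1(ii).

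Let $k$ be an index of the cycle with $D_k\ne0$. Since $w_k^{2R}\le w_k^R$, we have $\rho_k^R>\lambda$. This forces $r_k\le R^\gamma$. Otherwise, with $R'=\lfloor R^\gamma\rfloor-1$, the averages $x_k,\dots,x_{k+R'}$ would coincide, and $\rho_k^R\le2(R')^{-\gamma}\log R<\lambda$.

Both indicators in $D_k$ thus equal one, so $w_k^{2R}<w_k^R$. It follows that $\max_{j\le R}|y_{k+j}-y_k|\le2(2R)^\gamma$, and hence

$$\max_{j\le R}|x_{k+j}-x_k|\le5C_0R^\gamma .$$

A trap of length at least $2$ contains a whole block. By (c), $L_{k+R}-L_k\le R^{3\gamma}$.

Apply this to the first contributing index $k$ in one of the intervals of (a). Every contributing index of that interval is within $R^\gamma$ of $S([L_k,L_k+R^{3\gamma}])$. By (b), there are at most $CR^{5\gamma}$ of them. So $V_j^*\le CR^{7\gamma}$, which proves (9).

Lemma 2, applied to each term of (8), now gives

$$\Big\|\sup_{u\le U}\Big|\sum_{k:L_k<u}f_k^{R_n}-\mu u\Big|\Big\|_2\le C\sum_R\big(R^{\alpha/4}+\sqrt U R^{-\alpha/4}\big)\le C(R_n+\sqrt U),$$

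where $R$ is dyadic and $\mu$ is $\mu_A$ or $\mu_B$.

At $u=L_t$, the sum differs from the count by at most $R_n+2$ boundary terms and by the terms with $r_k>R_n$ and $w_k^{R_n}>0$. For each $k$, the latter event has probability at most $CR_n\exp(-cR_n^{2\gamma})\le CR_n\exp(-c\log^2n)$. These terms are negligible in $L^2$. $\square$

4.4. *Proof of Proposition 2.* Write $\rho=\rho_0^{R_n}$, $w=w_0^{R_n}$ and

$$e^*=\sup_{R\ge1}R^{-\gamma}\max_{j\le R}|e_j-e_0|,\qquad\text{so that }\|e^*\|_2\le C\lambda^2 .$$

The identity $y(b')=(b'/b)y(b)+(1-b'/b)e$ gives $|b\,\partial_b\rho|\le\rho+e^*$. With $\tilde g(x)=|x|/(1+|x|)^2$, we obtain for almost every $b$

$$|b\,\partial_bw|\le(2+e^*/\lambda)1_{\{\lambda\le\rho\le2\lambda\}},\qquad\big|b\,\partial_bg(y_1-y_0)-\tilde g(b(x_1-x_0))\big|\le2|e_1-e_0| . \tag{10}$$

For $r\ge2$ and $R=\lfloor r\rfloor-1\le R_n$, we have $x_0=\dots=x_R$. Therefore

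$$\mathbb P_r[\rho\ge\lambda]\le2(R+1)\exp(-R^{2\gamma}/(8\lambda^2)).$$

For $r<2$ we use

$$\rho\ge b\inf_{l\ge0}2^{-(l+1)\gamma}|x_{2^l}-x_0|-e^* .$$

Since $\gamma<H_-$, Lemma 1(iii) can be summed over $l$. It shows that $\mathbb P_r[\rho\le2\lambda]\to0$ as $\lambda\to0$, uniformly in $r\in[\eta,2-\eta]$ and $p\ge4/\eta$. Consequently, as $\lambda\to0$ and $p\to\infty$,

$$\int_0^2\bar\nu(r)\,\mathbb P_r[\rho\le2\lambda]^{1/2}dr+\int_2^{R_n}\bar\nu(r)\,\mathbb P_r[\rho\ge\lambda]^{1/2}dr\to0 .$$

By (10) and the Cauchy–Schwarz inequality,

$$\mu_A=\int_0^2\bar\nu+o(1),\qquad b\mu_A'=o(1),\qquad b\mu_B'=\int_0^2\bar\nu(r)\,\mathbb E_r[\tilde g(b(x_1-x_0))]\,dr+o(1).$$

The last integral is bounded above. It is bounded below by Lemma 1(iii) and the tightness of $x_1-x_0$. Since $0\le\mu_B\le\mu_A$, the proposition follows. $\square$

## 5. Proof of Theorem 1

All statements in this section are uniform over $\mathcal D$.

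5.1. *The preliminary estimators.*

**Lemma 3.** *For a constant $C$ depending only on $\mathcal D$, we have $|\widetilde H-H|\le C/\log n$ with probability tending to one. Moreover, $\widetilde\alpha-\alpha=O_P(1/\log n)$.*

*Proof.* Rescale time by $t=n/p_0$. The signal averages become $\sigma t^{-H}x_k$, where $t^{-H}\ge n^{-1/8}$ for large $n$. With probability tending to one, all noise averages are smaller than $n^{-1/3}$. For fixed $\varepsilon>0$, the retained indices then lie between the sets

$$\{k:r_k\le2,\ \varepsilon\le|x_{k+1}-x_k|\le1/\varepsilon\}\qquad\text{and}\qquad\{k:r_k\le2\}.$$

By Lemma 2 with $R=1$ and (7), their cardinalities are $(\mu_1+o_P(1))L_t$ and $(\mu_2+o_P(1))L_t$, with $\mu_2=\int_0^2\bar\nu$. Lemma 1(iii) and tightness give $\mu_1\ge3\mu_2/4$ when $\varepsilon$ is small and $n$ is large.

Hence $M_0/(\sigma t^{-H})\in[\varepsilon/2,2/\varepsilon]$ with probability tending to one, and $\log K_0=\alpha\log t+O_P(1)$. $\square$

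5.2. *The estimator with spare noise.* Assume first that $(\xi'_i)$ is an independent copy of the noise. For deterministic $p$ and $h$, both normalized sequences have the form (6), with the same noise law. Their amplitudes are

$$b=\frac{\lambda^2\sqrt p\,\sigma(p/n)^H}{2\tau}\qquad\text{and}\qquad2^{H-h}b. \tag{11}$$

Their operational horizons are $U_n=(n/p)^\alpha L_1$ and $2^{-\alpha}U_n$. For the second sequence, this follows because $(2^{-H}X_{2t},2^{-\alpha}L_{2t})$ is a copy of $(X_t,L_t)$.

By Lemma 3, with probability tending to one, the selected $p$ puts both amplitudes in $[2/C_0,C_0/2]$, where $C_0$ depends only on $\mathcal D$. We choose $\lambda$ from Proposition 2 for this $C_0$.

Put $N=v_n^{-2}$. Outside an event of arbitrarily small probability, $L_1$ lies in a fixed compact subset of $(0,\infty)$, and $(p,q)$ takes one of boundedly many deterministic values, with $(n/p)^\alpha\asymp N$ and $2^{-q}\asymp v_n$. It suffices to treat one such value.

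Let $\omega(h)=(1+|h-H|/v_n)^{3/4}$, so that $\sum_{h\in\mathcal G}\omega(h)^{-2}\le C$. By Proposition 1 and Chebyshev's inequality, outside a further event of probability $C/K^2$, all four counts are within $K\sqrt N\omega(h)$ of their main terms for every $h\in\mathcal G$. These errors are $o(N)$. Writing $\psi_h$ for the function $\psi$ associated with the common noise law, we get

$$\frac{B_1(h)}{A_1(h)}-\frac{B_2(h)}{A_2(h)}=\psi_h(b)-\psi_h(2^{H-h}b)+O(Kv_n\omega(h)).$$

By Proposition 2, the modulus of the main term lies between $c|h-H|$ and $C|h-H|$. Comparing $\widehat H$ with the grid point nearest to $H$ gives $|\widehat H-H|\le CKv_n\omega(\widehat H)$. Since $3/4<1$, this implies $\widehat H-H=O_P(v_n)$. The Lipschitz property of $\mu_A$ then yields $A_1(\widehat H)/A_2(\widehat H)=2^\alpha+O_P(v_n)$.

5.3. *Completion of the proof.* With probability tending to one, the noise averages in Section 3.4 are all smaller than $n^{-1/5}$. The bins inside a trap then form a run. Outside an event of arbitrarily small probability, the longest run $[s,t]$ thus has length at least some fixed $a>0$, and $L_1\le U$ for some fixed $U$.

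Fix $\eta>0$. As in Lemma 1(ii), with probability tending to one, each interval $(k\eta,(k+1)\eta)$ with $k\eta\le U$ carries two traps that contain a bin and whose levels differ by more than $4n^{-1/5}$. Then $L_t-L_s\le2\eta$.

If $\mathcal T$ is not contained in a trap, it contains a point $S_u$. For some $k\le U/\eta$, the increments of $S$ on $[k\eta,u]$ and on $[u,(k+4)\eta]$ are then both at least $a/3$. By the strong Markov property, this has probability at most

$$(1+U/\eta)\,\mathbb P[S_{4\eta}\ge a/3]^2=O(\eta).$$

So $\mathcal T$ lies in a trap with probability tending to one, and $M_*$ is tight.

On that event, given $X$ and the observations with $i\equiv1\pmod4$, the spare sequence is a constant plus i.i.d. noise independent of the subsample. The constant does not affect (5). Apply Section 5.2 to each of the finitely many likely values of $M_*$. Theorem 1 is proved. $\square$

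## 6. Proof of Theorem 2

6.1. *Preliminaries.* Fix an inner point $\theta$, and let $\theta'=\theta_n(z)$ with $z$ bounded. Put $v=v_n(\theta)$, $N=T^\alpha=v^{-2}$ and $\delta=T/n=T^{-2H}$. By self-similarity, the data under $\theta'$ can be written as

$$Y_i=\sqrt\delta\,\bar Z_{L_{i\delta}}+\xi_i,\qquad\bar Z=\sigma e^{vz_3}Z .$$

The time horizon is now $T$, and the parameters of $(S,\bar Z)$ under $\theta$ and $\theta'$ differ by $O(v)$.

Cut operational time into *gaps* by an independent Poisson process of rate one. Cut every gap into $2^j$ equal *cells of level $j$*. Let $\mathcal S_j$ be generated by the gaps and by the increments of $(S,\bar Z)$ over these cells.

Define $P^j$ by giving $\mathcal S_j$ its law under $\theta'$ and filling in the cells with the bridges of $\theta$. This is possible because all increments have positive densities on $(0,\infty)\times\mathbb R$. Let $Q^j_z$ be the law of the data under $P^j$.

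**Proposition 3.** *Under Assumption B, for every $K$,*

$$\lim_{J\to\infty}\limsup_n\sup_{|z|\le K}\|Q_z^J-\mathbb P^n_{\theta_n(z)}\|_{\rm TV}=0 .$$

We need two lemmas. For $m\ge2$, let $d_m(P,P')=\|f^{1/m}-f'^{1/m}\|_{L^m}$, where $f,f'$ are densities. This is a metric, and $d_2$ is the Hellinger distance. It decreases under measurable maps because $x\mapsto|1-x^{1/m}|^m$ is convex.

**Lemma 4.** *The laws of $(S_t,\bar Z_t)$ under $\theta$ and $\theta'$ are at $d_m$-distance at most $C_mv(1+|\log t|)$. For fixed $J$, the law of a gap length together with its $2^J$ increments is differentiable in quadratic mean, and its score has moments of all orders.*

*Proof.* Kanter's representation [15] states that, for independent $\Phi$ uniform on $(0,\pi)$ and $\mathbf e$ standard exponential,

$$\log S_t\overset{d}{=}\frac{\log t}\alpha+\log\frac{\sin(\alpha\Phi)\,[\sin((1-\alpha)\Phi)]^{(1-\alpha)/\alpha}}{(\sin\Phi)^{1/\alpha}}-\frac{1-\alpha}\alpha\log\mathbf e .$$

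Given $\Phi$, this is a smooth location–scale family. Its score is bounded by

$$C(1+\mathbf e)(1+|\log\mathbf e|+|\log\sin\Phi|+|\log t|).$$

For $\beta<2$, we have $Z_t\overset d=\sqrt{2S'_t}\,G$, with $S'$ a $\beta/2$-stable subordinator and $G$ an independent standard Gaussian variable. The same bound applies, since the amplitude is a location parameter for $\log S'_t$. For $\beta=2$ we have a Gaussian scale family.

The $L^m$-norm of the derivative of $f^{1/m}$ is $1/m$ times the $L^m$-norm of the score. Integration along the segment between the parameters gives the first claim. The same bounds give differentiability in quadratic mean when the auxiliary variables are observed. This property is preserved under measurable maps, the new score being the conditional expectation of the old one [17]. $\square$

The next lemma is an inequality of strong data-processing type; compare [26].

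**Lemma 5.** *Let $(K_\omega)$ be a dominated Markov kernel and $K_*$ a probability measure. Let $\pi,\pi'$ be laws of $\omega$. Put $\bar\pi=(\pi+\pi')/2$ and write $\pi'-\pi=2\zeta\bar\pi$. For all $\eta>0$,*

$$d_2^2(\pi K,\pi'K)\le C\eta^2\,\mathbb E_{\bar\pi}d_2^2(K_\omega,K_*)+C\eta^{2-m}\,\mathbb E_{\bar\pi}|\zeta|^m .$$

*Proof.* Expectations are under $\bar\pi$. Let $k_\omega$ be the density of $K_\omega$ and $\bar k=\mathbb Ek_\omega$. The left side is at most $2\int(\mathbb E\zeta k_\omega)^2/\bar k$.

Since $\mathbb E\zeta=0$, we can write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1,\zeta_2$ are the centered versions of $\zeta1_{\{|\zeta|\le\eta\}}$ and $\zeta1_{\{|\zeta|>\eta\}}$. By Cauchy–Schwarz,

$$\int(\mathbb E\zeta_2k_\omega)^2/\bar k\le\mathbb E\zeta_2^2\le\eta^{2-m}\mathbb E|\zeta|^m$$

and

$$(\mathbb E\zeta_1k_\omega)^2\le4\eta^2(\mathbb E|k_\omega-\bar k|)^2\le16\eta^2\,\bar k\;\mathbb E\big(\sqrt{k_\omega}-\sqrt{\bar k}\big)^2 .$$

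Finally, the triangle inequality and convexity give $\mathbb Ed_2^2(K_\omega,\bar\pi K)\le4\mathbb Ed_2^2(K_\omega,K_*)$. $\square$

6.2. *Proof of Proposition 3.* Let $\Omega_M\in\mathcal S_0$ be the event that $S$ exceeds $T$ within the first $\lceil MN\rceil$ gaps. Its probability is the same under every $P^j$ and under $\theta'$. It tends to $\mathbb P[L_1<M]$, because $T^{\alpha+vz_2}/N\to1$. It therefore suffices to compare the laws of the data on $\Omega_M$, for fixed $M$. We write $\|\cdot\|_M$ for the corresponding total variation.

*One cell.* The measures $P^j$ and $P^{j+1}$ agree on $\mathcal S_j$. Assign observation $i$ to the cell $[u,u+t]$ if $S_u\le i\delta<S_{u+t}$. Given $\mathcal S_j$, the groups of observations are independent under both measures.

Apply Lemma 5 to each group. Here $\omega$ is the increment path of the cell, and $K_*$ is the law obtained by freezing $\bar Z$ at $\bar Z_u$. Let

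$$D=S_{u+t}-S_u,\qquad O=\sup_{s\le t}|\bar Z_{u+s}-\bar Z_u| .$$

The cell contains at most $D/\delta+1$ observations. By Assumption B, a shift by $x$ moves the noise law by at most $C|x|$ in Hellinger distance. Thus

$$d_2^2(K_\omega,K_*)\le C\min\{1,(D+\delta)O^2\}. \tag{12}$$

Choose $a<\min(\alpha,\beta/2)$ so close to this minimum that $a(1/\alpha+2/\beta)=1+c_0$ with $c_0>0$. Under $\theta$, given $t$, independence and scaling yield

$$\mathbb E\min(1,DO^2)\le\mathbb E(DO^2)^a\le Ct^{1+c_0},\qquad\mathbb E\min(1,\delta O^2)\le Ct\delta^{\beta/2}=Ct/N. \tag{13}$$

The second bound uses the stable tail when $\beta<2$ and Doob's inequality when $\beta=2$.

Under $P^j$ and $P^{j+1}$, the law of $\omega$ is obtained from its law under $\theta$ by changing the law of one increment and of two increments, respectively. By Lemma 4, these three laws are within $\epsilon_t=C_mv(1+|\log t|)$ of each other for $d_m$. This has two consequences.

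First, for $0\le f\le1$, Minkowski's inequality bounds the mean of $f(\omega)$ under either modified law by $C_m(\mathbb E_\theta f+\epsilon_t^m)$.

Second, the two modified laws give the same law to the total increment. The function $\zeta$ is therefore the same for the joint laws as for the conditional ones. The inequality $|x-y|\le m|x^{1/m}-y^{1/m}|(x+y)^{1-1/m}$ then bounds the mean of $|\zeta|^m$ by $C_m\epsilon_t^m$.

*One level.* Squared Hellinger distance is subadditive over products. Sum over the cells, and average over $t$, which is $2^{-j}$ times an exponential variable. We obtain

$$\|Q_z^{j+1}-Q_z^j\|_M^2\le CN2^j\Big\{\eta^2\big[2^{-j(1+c_0)}+2^{-j}N^{-1}+v^m(1+j)^m\big]+\eta^{2-m}v^m(1+j)^m\Big\}.$$

Let $J^*=\lceil2\log_2n\rceil$. Take $\eta=v2^{c_1j}$, where $0<c_1<c_0/4$ is so small that $2^{2c_1J^*}\le N^{1/2}$. Then take $m$ so large that $c_1(m-2)\ge2$ and $v^m\le n^{-10}$. For $j\le J^*$, the bound becomes

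$$\|Q_z^{j+1}-Q_z^j\|_M^2\le C\big\{2^{-c_0j/2}+N^{-1/2}+(1+j)^m2^{-j}\big\}.$$

Summing the square roots gives $\|Q_z^{J^*}-Q_z^J\|_M\le C2^{-cJ}+o(1)$.

*The remaining levels.* Freeze $\bar Z$ in every cell of level $J^*$. The resulting data have the same law under $P^{J^*}$ and under $\theta'$. Under both measures, $S$ and $\bar Z$ are independent given the gaps, and the cell of each observation is determined by $S$ and the gaps.

For each observation, bound the mean of $\min(1,O^2)$ in its cell by $C(t+\epsilon_t^m)$, and then by the sum of these bounds over the $\lceil MN\rceil$ possible cell lengths. The squared cost of freezing in total variation is at most

$$CnN\big(2^{-J^*}+(vJ^*)^m\big).$$

This tends to zero since $N\le n^{1/2}$. Proposition 3 follows. $\square$

6.3. *Completion of the proof.* Differentiability in quadratic mean implies local asymptotic normality for i.i.d. samples [24, Theorem 7.2]. By Lemma 4, for fixed $J$ and $M$, the laws of the first $\lceil MN\rceil$ gaps under $P^J$ and under $\theta$ are therefore contiguous. The remaining randomness has the same conditional law under both. Letting $M\to\infty$ shows that $Q^J_{z_n}$ is contiguous to $\mathbb P^n_\theta$. By Proposition 3,

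$$\mathbb P^n_{\theta_n(z_n)}\text{ is contiguous to }\mathbb P^n_\theta\text{ for every bounded sequence }z_n. \tag{14}$$

Suppose that $\mathbb P^n_\theta[|\widehat H-H|>Kv_n]\to0$ along a subsequence. The same then holds under $\theta_n(z)$ with $z_1=3K$. Since $v_n(\theta_n(z))/v_n(\theta)\to1$, the error at $\theta_n(z)$ exceeds $Kv_n(\theta_n(z))$ with probability tending to one. Hence $v_n$ is a lower rate for $H$.

The argument for $\alpha$ is identical. For $\sigma$, use that (2) changes it by $(\sigma z_1+o(1))v_n\log T$. $\square$

## 7. Proof of Theorems 3 and 4

7.1. *Preliminaries.* We work under $\theta$ and return to the original units. Thus $(S,Z)$ does not depend on $n$, and the gaps come from a Poisson process of rate $N$.

Local averages of $Y=(Y_i)$ converge in probability to $X$ in $L^1[0,1]$. Every real Borel functional of $X|_{[0,1]}$ is a limit in probability of continuous functionals. It therefore has an estimator that is consistent under $\theta$. This applies to the traps, which are the maximal intervals of constancy of $X$. It also applies to

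$$L_1=\lim_{\varepsilon\to0}\bar\nu(\varepsilon)^{-1}\,\#\{\text{traps in }[0,1]\text{ longer than }\varepsilon\},$$

whose estimator we denote by $\widehat L$.

Fix $J$, and let $\mathcal J$ be the Fisher information of one gap in Lemma 4. Let $\Sigma_n$ be $N^{-1/2}$ times the sum of the scores, up to and including the gap that contains $L_1$.

**Proposition 4.** *There are statistics $\Delta_n^J$ and bounded deterministic nonnegative matrices $V_n$ such that the Prokhorov distance between the conditional law of $\Sigma_n$ given $Y$ and $\mathcal N(\Delta_n^J,L_1V_n)$ tends to zero in probability.*

7.2. *Proof of Proposition 4.*

7.2.1. *Additional information.* Fix $\varepsilon>0$. Let $[s_j,t_j)$, $j\ge1$, be the traps longer than $\varepsilon$. Their operational times $u_j$ form a Poisson process of rate $\kappa=\bar\nu(\varepsilon)$. Put $u_0=t_0=0$.

Let $\Omega^\varepsilon$ be the event that $s_m<1-\varepsilon$ and $t_m>1$ for some $m$. Its probability tends to one as $\varepsilon\to0$. On this event, $L_1=u_m$ and $m\le1+1/\varepsilon$.

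Put $\varrho=1/\log n$. Let $\Sigma^{(j)}$ be $N^{-1/2}$ times the sum of the scores of the gaps contained in $(u_{j-1}+\varrho,u_j-\varrho)$. The normalized partial sums of the scores are asymptotically equicontinuous, by Donsker's theorem. Maximal inequalities for these sums, together with the exponential tail of $u_j-u_{j-1}$, control their moments. We obtain

$$\Sigma_n=\sum_{j\le m}\Sigma^{(j)}+o_P(1)\ \text{ on }\Omega^\varepsilon,\qquad\limsup_n\mathbb E|\Sigma^{(j)}|^4\le C\kappa^{-2}, \tag{15}$$

with $C$ independent of $\varepsilon$.

By Section 7.1, we can consistently estimate $1_{\Omega^\varepsilon}$, $m$ and the endpoints of these traps in $[0,1]$. Choose $\ell_n\to0$, with $n\ell_n$ an integer tending to infinity, such that the endpoint errors are $o_P(\ell_n)$. Independently, draw $s_j'$ uniformly from the points of $n^{-1}\mathbb Z$ in $[s_j,s_j+\ell_n)$, and $t_j'$ uniformly from those in $(t_j-\ell_n,t_j]$. Put $t_0'=0$.

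If $s_m'<1-\varepsilon$ and $t_m'>1$ for some $m$, define

$$\mathcal H=\big(m,\ (s_j',X_{s_j})_{j\le m},\ (t_j')_{j<m}\big).$$

Otherwise let $\mathcal H$ be empty. The event just used differs from $\Omega^\varepsilon$ by a set of probability $o(1)$.

7.2.2. *The additional information can be simulated from the data.* Write $\sigma Z=W\circ\Lambda$. Here $W$ is a Brownian motion and $\Lambda$ is an independent stable subordinator, or a linear function when $\beta=2$.

With probability tending to one, the intervals $[u_j-\varrho,u_j+\varrho]$, $j\le m$, are disjoint and lie in $(0,\infty)$. Let $\phi_j$ be the tent function on $[\Lambda_{u_j-\varrho},\Lambda_{u_j+\varrho}]$ with value one at $\Lambda_{u_j}$. The Brownian bridge decomposition gives

$$W=W'+\sum_{j\le m}\eta_j\phi_j .$$

Given $(S,\Lambda)$, the $\eta_j$ are independent $\mathcal N(0,\varsigma_j^2)$ variables, independent of $W'$. The quantity $\varsigma_j^{-2}$ is the sum of the reciprocal lengths of the two sides of the tent. Hence $\varsigma_j^{-2}=O_P(\varrho^{-2/\beta})=o_P(n)$.

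Let $\mathcal F$ be generated by $S,\Lambda,W'$ and the gaps. The $\Sigma^{(j)}$, $j\le m$, are $\mathcal F$-measurable.

The coefficient $c_i=\phi_j(\Lambda_{L_{i/n}})$ of $\eta_j$ in $Y_i$ lies in $[0,1]$. It equals one at the $n_j\asymp n$ observations of the $j$th trap, and it is nonzero at only $o_P(n)$ other observations. Different $j$ involve different observations. Given $(\mathcal F,Y)$, the levels $X_{s_j}$ are therefore independent and Gaussian. The $j$th has variance $\tau^2n_j^{-1}(1+o_P(1))$ and mean

$$X_{s_j}+\frac{\sum_ic_i\xi_i-\tau^2\eta_j\varsigma_j^{-2}}{\sum_ic_i^2+\tau^2\varsigma_j^{-2}}=\bar Y_j+o_P(n^{-1/2}),$$

where $\bar Y_j$ is the average of the data on the trap.

Replace the trap by its estimate, shortened by $\ell_n$ at both ends. By Kolmogorov's inequality, this changes $\bar Y_j$ by $o_P(n^{-1/2})$. It changes $n_j$ by $o_P(n)$. The conditional law of the levels is thus within $o_P(1)$, in total variation, of a law depending only on $Y$.

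The same holds for the $s_j',t_j'$, because the endpoint errors are $o_P(\ell_n)$. These variables are conditionally independent of the levels. Hence it holds for $\mathcal H$.

If two joint laws are close in total variation, the conditional expectations of a bounded variable under them are close in $L^1$. We conclude that, for $\mathcal F$-measurable $\Psi_n$ with $|\Psi_n|\le1$,

$$\mathbb E[\Psi_n\mid Y,\mathcal H]-\mathbb E[\Psi_n\mid Y]\to0\quad\text{in }L^1. \tag{16}$$

7.2.3. *Decoupling.* Let the block $\mathcal B_j$ consist of:

- the initial delay $a_j=t_{j-1}-t'_{j-1}$;
- the increments of $(S,Z)$ and the Poisson points on $[u_{j-1},u_j)$;
- the final delay $s_j'-s_j$;
- the noise variables at the sampling times in $[t'_{j-1},s'_j]$.

Times are measured from the start of the block. The variable $\Sigma^{(j)}$ is a function of $\mathcal B_j$. Let $o_j=t_j'-s_j'$ be the time between two blocks.

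Let $f$ be the density of the length of a trap longer than $\varepsilon$. Given $\mathcal B_1,o_1,\dots,\mathcal B_j$, the pair $(o_j,a_{j+1})$ has density

$$(n\ell_n)^{-1}f(s_j'-s_j+o+a)\qquad\text{on }n^{-1}\mathbb Z\times[0,\ell_n).$$

Since $f$ has bounded variation, this law is within $O(\ell_n)$ of a fixed product law with uniform second coordinate. For fixed $\varepsilon$, only boundedly many blocks matter. Up to $o(1)$ in total variation, we may therefore use a law $P^*$ under which all $\mathcal B_j$ and $o_j$ are independent, and the $\mathcal B_j$, $j\ge2$, are identically distributed. The noise between blocks is independent of these variables. The laws of the $\Sigma^{(j)}$ are unchanged.

Let $\mathcal Y_j$ consist of the duration $s'_j-t'_{j-1}$ of block $j$, its total displacement, and its observations minus its starting level. This is a function of $\mathcal B_j$. When $\mathcal H$ is nonempty, $(Y,\mathcal H)$ determines $\mathcal Y_1,\dots,\mathcal Y_m$. Conversely, that event and the value of $(Y,\mathcal H)$ on it are determined by the $\mathcal Y_j$, the $o_j$ and the noise between blocks.

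Under $P^*$, given $(Y,\mathcal H)$, the $\Sigma^{(j)}$, $j\le m$, are thus independent, with their conditional laws given $\mathcal Y_j$. With (15) and (16), this gives on $\Omega^\varepsilon$

$$\mathbb E[e^{i\omega^\top\Sigma_n}\mid Y]=\prod_{j\le m}E^*[e^{i\omega^\top\Sigma^{(j)}}\mid\mathcal Y_j]+o_P(1). \tag{17}$$

7.2.4. *Gaussian approximation.* Let $M_j$ and $C_j$ be the conditional mean and covariance of $\Sigma^{(j)}$ given $\mathcal Y_j$ under $P^*$. Put $V_n=\kappa E^*C_2$. By (15), $\limsup_n\|V_n\|$ is bounded independently of $\varepsilon$. In the following bounds, $n\to\infty$ first and then $\varepsilon\to0$.

The maximal inequality for the Poisson process gives $m=\kappa L_1+O_P(\sqrt\kappa)$. By (15) and Kolmogorov's inequality,

$$\sum_{j\le m}C_j=L_1V_n+O_P(\kappa^{-1/2}),\qquad\sum_{j\le m}E^*[|\Sigma^{(j)}|^3\mid\mathcal Y_j]=O_P(\kappa^{-1/2}).$$

A third-order Taylor expansion of each factor shows that the product in (17) equals

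$$\exp\Big(i\omega^\top\sum_{j\le m}M_j-\tfrac12L_1\omega^\top V_n\omega\Big)+O_P(\kappa^{-1/2}).$$

Let $\varepsilon=\varepsilon_n\to0$ slowly enough. The conditional law of $\Sigma_n$ given $Y$ is then at Prokhorov distance $o_P(1)$ from $\mathcal N(\sum_jM_j,L_1V_n)$. Take for $\Delta_n^J$ its vector of coordinatewise medians. This is a statistic, and it differs from $\sum_jM_j$ by $o_P(1)$. Proposition 4 is proved. $\square$

7.3. *Proof of Theorem 3.* Let $\mathcal L_n(z)$ be the likelihood ratio of $P^J$ against $\theta$, for the gaps up to the one containing $L_1$. The number of these gaps is a stopping time, equal to $N(L_1+o_P(1))$. By Kolmogorov's inequality, the i.i.d. likelihood expansion holds uniformly over sample sizes up to any fixed multiple of $N$. Thus

$$\log\mathcal L_n(z_n)=z_n^\top\Sigma_n-\tfrac12\widehat L\,z_n^\top\mathcal Jz_n+o_P(1).$$

The variables $\mathcal L_n(z_n)$ are uniformly integrable, by the contiguity established in Section 6.3. The statistics $\Delta_n^J$ are tight, since $\Sigma_n$ is. Truncate $\mathcal L_n$, apply Proposition 4, and remove the truncation. With $I_n^J=\mathcal J-V_n$, this gives

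$$\frac{dQ^J_{z_n}}{d\mathbb P^n_\theta}=\mathbb E[\mathcal L_n(z_n)\mid Y]=\exp\big(z_n^\top\Delta_n^J-\tfrac12L_1z_n^\top I_n^Jz_n\big)+o_P(1). \tag{18}$$

*Mixed normality.* Take a subsequence along which $I_n^J\to I$ and $(\Delta_n^J,L_1)$ converges in law to some $(\Delta,L_1)$. Under $P^J$, contiguity shows that $\widehat L$ still estimates $N^{-1}$ times the number of gaps used. The limit law of this quantity is that of $L_1$, whatever $z$. By uniform integrability, for bounded continuous $\varphi$,

$$\mathbb E\big[\varphi(L_1)\exp(z^\top\Delta-\tfrac12L_1z^\top Iz)\big]=\mathbb E\varphi(L_1)\qquad\text{for all }z .$$

Hence, given $L_1$, the vector $\Delta$ is $\mathcal N(0,L_1I)$.

*Removal of $J$.* The numbers $\limsup_n\|I_n^J\|$ are bounded in $J$. Otherwise there would be $J_k,n_k\to\infty$ and unit vectors $z_k$ along which (18) tends to zero in probability. By Proposition 3, we could choose them so that the true likelihood ratios do the same. This contradicts (14).

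Now let $J_n\to\infty$ slowly enough, and put $I_n=I_n^{J_n}$ and $\Delta_n=\Delta_n^{J_n}$. Proposition 3 and (18) give (4). They also give mixed normality along every subsequence on which $I_n$ converges.

*Nondegeneracy.* Suppose that such a limit satisfies $Iz=0$. Along the subsequence, for every $K$, the laws $\mathbb P^n_{\theta_n(Kz)}$ and $\mathbb P^n_\theta$ merge in total variation. The uniformity in Theorem 1 forces $z_1=z_2=0$.

Choose a deterministic $p$ for which the amplitude $b$ in (11) lies in $[2/C_0,C_0/2]$. Compute $A,B$ from the normalized block averages of $Y$ itself. Under $\theta$, Proposition 1 gives

$$B/A=\psi(b)+O_P(v_n). \tag{19}$$

Under $\theta_n(Kz)$ the same holds with $be^{Kv_nz_3}$ in place of $b$, and the asymptotic error bound does not depend on $K$. Since $\psi'\ge c$, we must have $z_3=0$. Every limit of $I_n$ is therefore positive definite, and Theorem 3 follows. $\square$

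7.4. *Proof of Theorem 4.* We first construct $\theta^*=\theta_n(z^*)$ with $z^*=O_P(1)$. Project $(\widehat H,\widehat\alpha)$ onto its parameter range. Select $p$ from the full sample as in Section 3.2, and compute $B/A$ as in (19). As the noise law is known, $\psi=\psi_{H,\alpha}$ is a known function. Let $\widehat b$ minimize $|\psi_{\widehat H,\widehat\alpha}(\cdot)-B/A|$ on $[1/C_0,C_0]$.

As before, we may treat $p$ as deterministic, with $n/p\asymp T$. Consider any deterministic sequence $(H',\alpha')$ within $O(v_n)$ of $(H,\alpha)$. Choose $\sigma'$ so that the amplitude $b$ in (11) is unchanged. Then $\theta'=\theta_n(z_n)$ with $z_n$ bounded.

Under $\theta'$, the statistic $B/A$ is within $O_P(v_n)$ of $\psi_{H',\alpha'}(b)$ by Proposition 1. It is also within $O_P(v_n)$ of $\psi_{H,\alpha}(b)$, by (14) and (19). These two deterministic numbers therefore differ by $O(v_n)$. Since the sequence was arbitrary, $\psi_{\widehat H,\widehat\alpha}(b)-\psi_{H,\alpha}(b)=O_P(v_n)$. Proposition 2 gives $\widehat b-b=O_P(v_n)$. Solving (11) for $\sigma$ at $(\widehat H,\widehat b)$ produces $\theta^*$.

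We finish with Le Cam's discretization [18]. Put $q=\lceil-\log_2v_n(\theta^*)\rceil$ and $l=\lceil\log n/(2\widehat H+1)\rceil$, and use the coordinates

$$\zeta=2^q\,(H,\ \alpha,\ \log\sigma-lH).$$

The middle coordinate is omitted when $\beta$ is known. Round the coordinates of $\theta^*$ to an integer vector $\zeta^*$. Evaluate the log-likelihood at the integer vectors within distance one of $\zeta^*$ in the maximum norm. Fit a quadratic polynomial to these values by least squares, and let $\widehat\theta_n$ be its maximizer.

Outside an event of arbitrarily small probability, $(q,l,\zeta^*)$ takes boundedly many deterministic values. For each of them,

$$\zeta(\theta_n(z))-\zeta(\theta)=2^qv_n\big(z_1,\ z_2,\ z_3+(\log T-l)z_1\big)$$

is a linear function of $z$ that is bounded and has a bounded inverse. Thus (4) applies at all evaluation points. Up to an additive constant, the fitted polynomial is $z^\top\Delta_n-\frac12L_1z^\top I_nz$, with errors $o_P(1)$ in its coefficients. Since $L_1>0$ and $I_n$ is uniformly positive definite, its maximizer is $(L_1I_n)^{-1}\Delta_n+o_P(1)$. $\square$

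## References

[1] Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* **245** 493–501.

[2] Ben Arous, G. and Černý, J. (2007). Scaling limit for trap models on $\mathbb Z^d$. *Ann. Probab.* **35** 2356–2384.

[3] Bertoin, J. (1996). *Lévy Processes.* Cambridge Univ. Press.

[4] Bickel, P. J., Ritov, Y. and Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* **26** 1614–1635.

[5] Brouste, A. and Fukasawa, M. (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. *Ann. Statist.* **46** 2045–2061.

[6] Brouste, A. and Masuda, H. (2018). Efficient estimation of stable Lévy process with symmetric jumps. *Stat. Inference Stoch. Process.* **21** 289–307.

[7] Chong, C., Hoffmann, M., Liu, Y., Rosenbaum, M. and Szymanski, G. (2022). Statistical inference for rough volatility: Minimax theory. arXiv:2210.01214.

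[8] Figueroa-López, J. E. and Lee, K. (2017). Estimation of a noisy subordinated Brownian motion via two-scales power variations. arXiv:1702.01164.

[9] Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. *Ann. Statist.* **35** 1947–1974.

[10] Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* **5** 225–242.

[11] He, Y., Burov, S., Metzler, R. and Barkai, E. (2008). Random time-scale invariant diffusion and transport coefficients. *Phys. Rev. Lett.* **101** 058101.

[12] Höpfner, R., Jacod, J. and Ladelli, L. (1990). Local asymptotic normality and mixed normality for Markov statistical models. *Probab. Theory Related Fields* **86** 105–129.

[13] Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā Ser. A* **44** 173–212.

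[14] Jeon, J.-H., Barkai, E. and Metzler, R. (2013). Noisy continuous time random walks. *J. Chem. Phys.* **139** 121916.

[15] Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. *Ann. Probab.* **3** 697–707.

[16] Lanoiselée, Y., Sikora, G., Grzesiek, A., Grebenkov, D. S. and Wyłomańska, A. (2018). Optimal parameters for anomalous diffusion exponent estimation from noisy data. arXiv:1808.00412.

[17] Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16** 483–520.

[18] Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer.

[19] Meerschaert, M. M. and Scheffler, H.-P. (2004). Limit theorems for continuous-time random walks with infinite mean waiting times. *J. Appl. Probab.* **41** 623–638.

[20] Metzler, R. and Klafter, J. (2000). The random walk's guide to anomalous diffusion: A fractional dynamics approach. *Phys. Rep.* **339** 1–77.

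[21] Muñoz-Gil, G. et al. (2021). Objective comparison of methods to decode anomalous diffusion. *Nat. Commun.* **12** 6253.

[22] Szymanski, G. (2022). Optimal estimation of the rough Hurst parameter in additive noise. arXiv:2205.13035.

[23] Szymanski, G. and Takabatake, T. (2023). Asymptotic efficiency for fractional Brownian motion with general noise. arXiv:2311.18669.

[24] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

[25] Weigel, A. V., Simon, B., Tamkun, M. M. and Krapf, D. (2011). Ergodic and nonergodic processes coexist in the plasma membrane as observed by single-molecule tracking. *Proc. Natl. Acad. Sci. USA* **108** 6438–6443.

[26] Zhang, Y., Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *Adv. Neural Inf. Process. Syst.* **26**.
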